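\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sfb}{S^{\rm fb}}
\newcommand{\Sirr}{S^{\rm irr}}
\newcommand{\Sren}{S^{\rm ren}}

\begin{document}
\title{\bf The value of information design in a constant retrial queue with multiple vacations and $N$-policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much social welfare a planner can obtain by information alone in the Markovian constant retrial queue with multiple vacations and the $N$-policy. Customers are identical and have linear waiting costs. The planner commits to a rule for sending messages and selects the best steady-state equilibrium, but cannot charge, refuse entry or change the service rule. When joining is irrevocable and $N\ge2$, two messages bring welfare arbitrarily close to the first best, the welfare of optimal admission control, for all parameter values. When customers may renege, $N\ge2$ and the system is overloaded, we determine the optimal welfare over all dynamic information policies, up to a term that stays bounded as the service reward grows. It is asymptotically an explicit fraction of the first best. This fraction always exceeds $1/e$, and the constant $1/e$ is sharp. Both results use blackouts, in which the server is kept on vacation by advising every arrival to leave. If instead $N=1$, or customers can tell when the server is on vacation, then in overload no policy improves on full disclosure by more than a bounded amount as the reward grows.
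\end{abstract}

\section{Introduction}\label{sec:1}

Customers who decide for themselves whether to queue ignore the delay that they cause to others. Naor \cite{Naor} showed that they join an observable $M/M/1$ queue too often, Edelson and Hildebrand \cite{EH} treated the unobservable queue, and Hassin \cite{Hassin86} compared the two. Many later models are surveyed in \cite{HH}. The classical remedy is a toll. Many services, however, can neither charge nor turn people away. They control only what customers are told.

A call center with a waiting list and an agent who has other duties is a typical example. Economou and Kanta \cite{EK} studied strategic joining in the constant retrial queue, which models the waiting list. Guo and Hassin \cite{GH} studied the $N$-policy, under which the server returns only when $N$ customers are waiting, and Wang, Zhang and Huang \cite{WZH} combined the two features. Economou, Logothetis and Manou \cite{ELM} examined the option to renege in vacation queues. Our starting point is the paper of Wang, Liu and Zhao \cite{WLZ} on retrials, multiple vacations and the $N$-policy. They compare full information with no information numerically and find that either can be better. They raise the question of what should determine the level of disclosure, and they leave open the case in which only the state of the server is visible.

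A planner has many more choices than these few levels. Following Kamenica and Gentzkow \cite{KG}, Lingenbrink and Iyer \cite{LI} maximized revenue over all signals in a single-server queue. For welfare, the known results are discouraging when customers are identical. Anunrojwong, Iyer and Manshadi \cite{AIM} show that signals then gain little over full disclosure; their positive results need a second class of customers who always join. Che and Tercieux \cite{CT} solve a design problem with free reneging, but their designer can refuse entry, remove customers and choose the order of service. As Che \cite[Section 2.2]{Che} notes, without such tools a recommendation to balk at the socially optimal cutoff is not obeyed unless that cutoff reaches Naor's individual threshold.

We show that the $N$-policy removes this obstacle as soon as $N\ge2$. When the system is empty, the planner can start a \emph{blackout}, a long period in which every arrival is advised to leave. The advice is self-enforcing, because a customer who ignores it cannot bring the server back alone. Now let the same advice be given when the queue is merely too long from the social point of view. A customer who cannot tell the two situations apart may obey in both.

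We determine how far this device goes, and prove that no other policy does essentially better. Let $\lambda$, $\mu$ and $\theta$ be the arrival, service and retrial rates, and put
\[
m=\frac{\mu(\lambda+\theta)}{\lambda+\theta+\mu},\qquad \rho=\frac{\lambda}{m},\qquad \alpha=\frac{\lambda}{\lambda+\theta}.
\]
The system is overloaded if $\rho>1$. In that case let $x^*$ be the positive root of the first equation below, and define $\kappa$ by the second:
\begin{equation}\label{eq:kappa}
x^*+\frac{e^{-x^*}}{\rho}=1+\frac{\lambda-m}{\theta},\qquad \kappa=\alpha+(1-\alpha)e^{-x^*}.
\end{equation}
For $\rho>1$, as the service reward grows with all other parameters fixed, the ratio of the best equilibrium welfare to the first best has the following limits.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $N=1$, or vacations visible & $N\ge2$, vacations may be hidden\\
\midrule
joining is irrevocable & $\alpha$ \ (Theorem \ref{thm:vis}) & $1$ \ (Theorem \ref{thm:irr})\\
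reneging is allowed & $\alpha$ \ (Theorem \ref{thm:vis}) & $\kappa>1/e$ \ (Theorem \ref{thm:ren})\\
\bottomrule
\end{tabular}
\end{center}
Theorem \ref{thm:irr} needs neither overload nor a limit. The upper bounds allow messages that depend on the whole history and, when reneging is possible, messages that ask waiting customers to leave. The results also cover the ordinary $M/M/1$ queue with the $N$-policy, where $\alpha=0$ (Remark \ref{rem:ord}). There, in overload, the best welfare stays bounded as the reward grows if $N=1$, and grows linearly if $N=2$.

Several ingredients are known. That universal balking is an equilibrium for $N\ge2$ is in \cite{GH}. Pooling states under one recommendation is the basic device of \cite{KG}. An exogenous chance of never being served, and the hazard rate analysis of reneging, appear in Mandelbaum and Shimkin \cite{MS}. That uninformed customers can be kept in a first-come, first-served (FCFS) queue is a main theme of \cite{CT}. To our knowledge, creating the risk of a very long wait by messages alone is new, as are the matching bounds.

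Section \ref{sec:2} gives the model. Sections \ref{sec:3} and \ref{sec:4} treat the irrevocable and the reneging case. Section \ref{sec:5} treats $N=1$ and visible vacations. Section \ref{sec:6} gives numerical values, and Section \ref{sec:7} concludes.

\section{Model description}\label{sec:2}

The system is that of \cite{WLZ}. Arrivals are Poisson with rate $\lambda$, and service times are exponential with rate $\mu$. A joining customer starts service at once if the server is idle, and otherwise enters an FCFS orbit. An idle server searches for the head of the orbit and succeeds at rate $\theta$, unless a new customer takes the server first. Whenever the system empties, the server goes on vacation. Vacations are exponential with rate $\xi$. If at least $N$ customers are waiting when a vacation ends, the server \emph{restarts} in the idle state. Otherwise another vacation begins.

The state is $(M,I)$, where $I$ is the orbit length and $M=0,1,2$ means on vacation, busy, idle. The server is \emph{active} if $M\ne0$. The head of the orbit has position $1$.

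Service is worth $R$, and time in the system costs $C$ per unit, with $R>C/\mu$. Put
\[
r=R-C/\mu,\qquad v=r/C .
\]
A customer whose service starts after a wait $W$ has expected payoff $r-CW$. A customer who leaves unserved after a time $t\ge0$ gets $-Ct$ and does not return. We say that he \emph{quits}; balking is the case $t=0$.

\subsection{Information policies and equilibrium}

The planner observes the whole past and may randomize. She commits to an \emph{information policy}, which is a rule for sending private messages to customers. Customers know the policy but do not see the system. We consider two cases.
\begin{itemize}
\item In the \emph{irrevocable case}, an arrival reads his message and then joins or balks for good.
\item In the \emph{reneging case}, he may quit at any time, may receive further messages, and notices when his service starts. Trying is free and $r>0$. Hence an arrival who finds the server idle is always served, and nobody abandons a service in progress.
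\end{itemize}

We work in steady state. That is, the states, messages and decisions form a stationary process, and given the whole past the four kinds of random events occur at the rates above. No Markov property is assumed of the policy. An arrival's prior belief is the stationary law. An \emph{equilibrium} is a steady state in which no customer can raise his expected payoff by changing his strategy.

Let $\pi_{i,n}=P(M=i,I=n)$, let $u=P(M\ne0)$, and let $\Lambda=\mu P(M=1)$ be the throughput. The social welfare per unit time is
\begin{equation}\label{eq:S}
S=R\Lambda-C\,E\big[I+\one\{M=1\}\big]=r\Lambda-C\,E[I].
\end{equation}
Let $\Sirr$ and $\Sren$ be the suprema of $S$ over all information policies and their equilibria in the two cases. The \emph{first best} $\Sfb$ is the supremum of $S$ over all steady states of the irrevocable system when the planner dictates who joins. Thus $\Sirr\le\Sfb$. In proving upper bounds we may assume $E[I]<\infty$. The notation $O(\cdot)$ refers to $R\to\infty$ with all other parameters fixed.

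\subsection{Preliminary results}

Besides $m$, $\rho$ and $\alpha$, we use
\[
\beta=1-\alpha,\qquad p=\frac{m}{\mu},\qquad \tau=\frac1{m\beta}=\frac{\lambda+\theta+\mu}{\mu\theta},\qquad F=\frac{\lambda}{\mu\beta},\qquad \delta=\frac{\tau}{v}.
\]
Direct calculation gives
\begin{equation}\label{eq:id}
\lambda-m=\lambda-\mu p=\lambda p-\theta(1-p)=p(\lambda-\mu\beta),\qquad C/\delta=mr\beta .
\end{equation}
In particular, $\rho>1$ if and only if $F>1$.

For $k\ge1$, let $\ell_k$ be the rate of quits from position $k$ while the server is active. An arrival who balks at $(1,n)$ is regarded as entering position $n+1$ and quitting at once. Simultaneous decisions are taken one at a time, in the order in which they are made. Let $\ell_0$ be the rate of balking at an idle server, which is zero in the reneging case. The total quit rate, vacations included, is $\lambda-\Lambda$.

We use two standard facts about steady states (see \cite{Miy}). First, consider a deviation that changes a customer's behavior only from the moment at which he would have quit. Then $\lambda$ times its expected gain is the sum, over the kinds of quits, of their rate times their mean gain. In equilibrium this sum is at most zero. Second, for a bounded function $G(M,I)$, the upward and downward jumps have the same mean total per unit time. For an unbounded $G\ge0$, applying this to $\min(G,c)$ and letting $c\to\infty$ shows that the downward total is at most the upward total.

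\begin{lemma}\label{lem:basic}
{\rm(a)} In every steady state $\Lambda\le mu$, with equality if $\ell_0=0$.

{\rm(b)} Suppose that a customer at position $k$ never quits. If the server is active, his mean remaining wait given the past is at most $k\tau$, whatever the planner and the other customers do. If $N=1$ and the server is on vacation, it is at most $k\tau+1/\xi$.
\end{lemma}

\begin{proof}
(a) Balancing the flows into and out of $\{M=1\}$ gives $\mu P(M=1)=(\lambda+\theta)P(M=2)-\ell_0$. Substitute $P(M=2)=u-P(M=1)$.

(b) With $k$ his current position, let $f=k\tau$ if $M=1$, $f=k\tau-1/\mu$ if $M=2$, and $f=k\tau+1/\xi$ if $M=0$ and $N=1$. Let $f=0$ once his service starts. Then $f\ge0$, and quits ahead of him only lower $f$. An active server stays active while he waits. The drift of $f$ is at most $-1$ in each state: for $M=2$ it is at most $\lambda/\mu+\theta(1/\mu-\tau)=-1$, and the other two cases are immediate. Dynkin's formula gives the bounds.
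\end{proof}

If nobody reneges or declines an idle server, the drift is exactly $-1$ when $M\neq0$. The mean waits are then $k\tau$ for a busy server and $k\tau-1/\mu$ for an idle one, as in \cite{EK,WLZ}.

\begin{lemma}\label{lem:fb}
Let $\rho>1$ and $K\ge N$. If nobody declines an idle server or quits from a position $k\le K$, then
\[
1-u\le \mu\,(N/\lambda+1/\xi)\,F^{1-K}.
\]
Moreover, $mr-O(\log R)\le\Sfb\le mr$.
\end{lemma}

\begin{proof}
Let $n+1<K$. The flows between orbit lengths $n$ and $n+1$ give $\theta\pi_{2,n+1}=\lambda\pi_{1,n}+\lambda\pi_{0,n}$. Restarts from $(0,n+1)$ have rate at most $\lambda\pi_{0,n}$, so $(\lambda+\theta)\pi_{2,n+1}\le\mu\pi_{1,n+1}+\lambda\pi_{0,n}$. Hence $\pi_{1,n+1}\ge F\pi_{1,n}$, and $\pi_{1,0}\le F^{1-K}$. Inactive periods begin at rate $\mu\pi_{1,0}$ and have mean length $N/\lambda+1/\xi$. This proves the first claim.

The upper bound on $\Sfb$ follows from Lemma \ref{lem:basic}(a). For the lower bound, admit everyone subject to $I\le K$, where $K=\lceil\log_F R\rceil$. Then $1-u=O(1/R)$ and $S\ge mru-CK$.
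\end{proof}

\section{The irrevocable case}\label{sec:3}

Take a Markov admission rule and add one state $B$, the blackout, which only the planner sees. Physically $B$ is the empty system. The chain moves from $(0,0)$ to $B$ at rate $\varepsilon$ and returns at rate $1/L$. In $B$ every arrival is told to leave, and the blackout clock keeps running if someone disobeys. Two properties are immediate.
\begin{itemize}
\item[(B1)] The state $B$ has $\varepsilon L$ times the stationary weight of $(0,0)$, and the ratios of all other weights are unchanged. So for any $L$, we can give $B$ any positive weight by choosing $\varepsilon$.
\item[(B2)] If $N\ge2$ and the others obey, a customer who enters during a blackout is alone until it ends. His wait is therefore at least an exponential time with mean $L$.
\end{itemize}

\begin{theorem}\label{thm:irr}
Let $N\ge2$ and let joining be irrevocable. Suppose that some admission rule has welfare $S_0>0$. Then for every $L>v$ there is an information policy with two messages that has an equilibrium with welfare at least $(1-v/L)S_0$. For all parameter values,
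\[
\Sirr=\Sfb .
\]
\end{theorem}

\begin{proof}
We first pass to a Markov rule. Let $\pi$ be the law of $(M,I)$ under the given rule. Let $q_{i,n}$ be the fraction of arrivals at $(i,n)$ who are admitted, with $q_{i,n}=0$ if $\pi_{i,n}=0$. The flows into and out of each state balance. So $\pi$ is stationary for the Markov chain with admission probabilities $q_{i,n}$, whose rates are bounded. Hence $\pi$ is a mixture of the stationary laws of positive recurrent classes. Since \eqref{eq:S} is linear in $\pi$, some class has welfare $S_1\ge S_0$. This class contains a busy state, because $S_1>0$. It also contains $(0,0)$, which can be reached from any busy state by completions and searches.

Run the chain on this class, and add a blackout with mean length $L$ and stationary probability $b=v/L$. Say ``stay'' to those who are admitted and ``leave'' to all others. If everyone obeys, the welfare is $(1-b)S_1$ by (B1).

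By Little's law, the mean payoff of a customer who is told to stay is the welfare divided by the throughput. This is positive, so he obeys. A customer who is told to leave, and joins, gets at most $r-CL$ in a blackout by (B2), and at most $r$ otherwise. His expected payoff, multiplied by the probability of the message ``leave'', is therefore at most
\[
b(r-CL)+(1-b)r=r-bCL=0 .
\]
So he obeys too.

Letting $L\to\infty$ gives $\Sirr=\Sfb$ when $\Sfb>0$. Otherwise $\Sfb=0$. This value is attained by universal balking, which is an equilibrium because a lone customer is never served.
\end{proof}

\section{The reneging case}\label{sec:4}

Theorem \ref{thm:irr} deters entry by a small chance of a huge loss. This fails if a customer can wait for a while and then give up. Blackouts must then take up a substantial share of time, and the planner has to weigh lost service against a shorter orbit.

Throughout this section $\rho>1$. The trade-off is described by the continuous function
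\[
H(u)=\alpha u+\beta\,\frac{\rho(1-u)}{\rho-1}\,\ln\frac{\rho-u}{\rho(1-u)}\quad(0\le u<1),\qquad H(1)=\alpha .
\]

\begin{theorem}\label{thm:ren}
Let $\rho>1$ and let reneging be allowed.

{\rm(a)} For every $N\ge1$ and $R>C/\mu$, every equilibrium of every information policy satisfies
\[
S\le mrH(u)+\frac{2C\rho}{\rho-1}.
\]

{\rm(b)} Let $N\ge2$ and fix $u_0\in(0,1)$. For all large $R$ there is a policy with two messages, sent only on arrival, that has an equilibrium with $u=u_0+O(1/R)$ and $S=mrH(u_0)+O(1)$.

{\rm(c)} Let $N\ge2$ and let $\kappa$ be given by \eqref{eq:kappa}. Then
\[
\Sren=\kappa mR+O(1),\qquad \lim_{R\to\infty}\frac{\Sren}{\Sfb}=\kappa .
\]
We always have $\max(\alpha,1/e)<\kappa<1$, and the infimum of $\kappa$ over overloaded systems is $1/e$.
\end{theorem}

The three parts are proved in the next three subsections. We parametrize $u\in[0,1)$ by $x\in[0,\infty)$ through the equivalent relations
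\begin{equation}\label{eq:ux}
x=\ln\frac{\rho-u}{\rho(1-u)},\qquad u=\frac{e^x-1}{e^x-1/\rho},\qquad \frac{\rho(1-u)}{\rho-1}=\frac1{e^x-1/\rho}.
\end{equation}

\subsection{An upper bound for all policies}

We bound the same weighted quit rate from both sides. Incentives make quits from the front of the orbit rare, while overload makes them frequent unless the orbit is long. Fix $x\ge0$ and put
\[
\varphi(n)=(x-\delta n)^+ .
\]

\begin{lemma}\label{lem:ic}
In every equilibrium, $\sum_{k\ge1}\ell_k\varphi(k)\le(\lambda-mu)(x-1+e^{-x})$.
\end{lemma}

\begin{proof}
Consider the following deviation. At the moment when he would quit, the customer waits for a further independent time $T\in[0,xv]$, where
\[
P(T>s)=1-e^{s/v-x},\qquad 0\le s\le xv .
\]
Let $W\le\infty$ be the further time until his service would start if he never left. It includes the effect of any reaction by the planner, and it is independent of $T$. Given $W=w$, his gain is
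\begin{equation}\label{eq:gain}
rP(T>w)-C\int_0^wP(T>s)\,ds=r\big[1-e^{-x}-\min(w/v,x)\big].
\end{equation}
For a quit from position $k$ with an active server, Jensen's inequality and Lemma \ref{lem:basic}(b) give $E\min(W/v,x)\le\min(\delta k,x)=x-\varphi(k)$. For a quit during a vacation we use $E\min(W/v,x)\le x$. The total quit rate is $\lambda-mu$ by Lemma \ref{lem:basic}(a). Since the deviation is not profitable,
\[
(\lambda-mu)(1-e^{-x}-x)+\sum_{k\ge1}\ell_k\varphi(k)\le0. \qedhere
\]
\end{proof}

The law of $T$ is the integrating factor from the classical comparison of a ``new better than used in expectation'' law with the exponential law; see \cite{BP}.

\begin{lemma}\label{lem:flow}
In every steady state of the reneging case,
\[
\sum_{k\ge1}\ell_k\varphi(k)\ge(\lambda-m)\,E[\varphi(I);M\ne0]-2\lambda\delta .
\]
\end{lemma}

\begin{proof}
Put $\Phi(n)=\varphi(1)+\dots+\varphi(n)$, and define the bounded function
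\begin{equation}\label{eq:G}
G(0,n)=0,\qquad G(1,n)=\Phi(n),\qquad G(2,n)=\Phi(n)-p\varphi(n).
\end{equation}
Only the following events change $G$.
\begin{center}
\begin{tabular}{lcl}
\toprule
event & rate & jump of $G$\\
\midrule
arrival at $(1,n)$ & $\lambda$ & $\varphi(n+1)$\\
completion at $(1,n)$, $n\ge1$ & $\mu$ & $-p\varphi(n)$\\
arrival served at $(2,n)$ & $\lambda$ & $p\varphi(n)$\\
successful search at $(2,n)$ & $\theta$ & $-(1-p)\varphi(n)$\\
restart at $(0,n)$, $n\ge N$ & $\xi$ & $\Phi(n)-p\varphi(n)$\\
quit at $(1,n)$ & & $-\varphi(n)$\\
quit at $(2,n)$ & & $-(1-p)\varphi(n)-p\varphi(n-1)\one\{n\ge2\}$\\
\bottomrule
\end{tabular}
\end{center}
We have $\varphi(n+1)\ge\varphi(n)-\delta$. So by \eqref{eq:id}, the first four rows contribute at least
\[
(\lambda-m)E[\varphi(I);M\ne0]-\lambda\delta
\]
per unit time. Restarts contribute a nonnegative amount. A quit from position $k$ has $n\ge k$, so it lowers $G$ by at most $\varphi(k-1)\le\varphi(k)+\delta$. The mean total of all jumps is zero and $\sum_k\ell_k\le\lambda$, which gives the claim.
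\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ren}(a)]
Put $z=(\lambda-mu)/(\lambda-m)=(\rho-u)/(\rho-1)$. Since $\delta I\ge x-\varphi(I)$, the two lemmas give
\[
\delta E[I]\ \ge\ xu-E[\varphi(I);M\ne0]\ \ge\ xu-z(x-1+e^{-x})-\frac{2\delta\rho}{\rho-1}.
\]
By \eqref{eq:S} and \eqref{eq:id}, for every $x\ge0$,
\[
S\le mr\big[u-\beta z(1-e^{-x})+\beta x(z-u)\big]+\frac{2C\rho}{\rho-1}.
\]
If $u<1$, take $x$ from \eqref{eq:ux}. Then $z(1-e^{-x})=u$ and $z-u=\rho(1-u)/(\rho-1)$, so the bracket equals $H(u)$. If $u=1$, then $z=1$, and the bracket tends to $\alpha$ as $x\to\infty$.
\end{proof}

\subsection{Equilibrium}

We now prove Theorem \ref{thm:ren}(b). The idea is to thin the arrivals so that the wait would be nearly exponential with mean $v$. This makes a customer who is told to leave indifferent to waiting, as in the unobservable equilibrium of \cite{EH}. We then cut off the waits longer than about $xv$ and replace them by blackouts. Blackouts deter entry at least as well as long waits do, and nobody actually waits during them.

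\medskip\noindent\emph{Step 1: the policy.}
Let $x>0$ correspond to $u_0$ in \eqref{eq:ux}. Let $n_0>N$ be an integer, chosen below independently of $R$. Put
\[
K=n_0+\lceil x/\delta\rceil,\qquad \omega=(1-\delta)^{K-n_0}=e^{-x}+O(\delta).
\]
An arrival who finds the server idle is told to stay. Outside a blackout, an arrival at $(0,n)$ is told to stay if and only if $n<N$. An arrival at $(1,n)$ is told to stay with probability
\[
q_n=\begin{cases}1,&n<n_0,\\ (1-\delta)/F,&n_0\le n<K,\\ 0,&n\ge K.\end{cases}
\]
All other arrivals are told to leave. The weight of the blackout is fixed in Step 2 and its mean length in Step 4. We take $R$ so large that
\begin{equation}\label{eq:large}
\delta<1,\qquad n_0\delta\le\omega,\qquad N/\lambda+1/\xi+n_0\tau\le v .
\end{equation}

\medskip\noindent\emph{Step 2: the stationary distribution.}
Suppose that everyone obeys, and let $y_{i,n}$ and $y_B$ be unnormalized stationary weights of the resulting finite chain. They satisfy
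\begin{align*}
\mu y_{1,0}&=\lambda y_{0,0}=\dots=\lambda y_{0,N-1}=\xi y_{0,N},\\
\theta y_{2,n+1}&=\lambda q_ny_{1,n}+\lambda y_{0,n}\one\{n<N\},\\
(\lambda+\theta)y_{2,n}&=\mu y_{1,n}+\xi y_{0,N}\one\{n=N\}\qquad(n\ge1).
\end{align*}
These equations determine the $y_{i,n}$ recursively from $y_{0,0}$. The ratios of those with $n\le n_0$ depend only on the rates and $N$. For $n\ge N$ we get $y_{1,n+1}=Fq_ny_{1,n}$, and for $n>N$ we get $y_{1,n}+y_{2,n}=y_{1,n}/p$. In particular, $y_{0,N}/y_{1,n_0}$ is a constant times $F^{-n_0}$.

Put $A_0=\lambda-\mu\beta>0$, normalize by $y_{1,n_0}=1$, and fix $n_0$ so large that
\begin{equation}\label{eq:n0}
\lambda y_{0,N}\le A_0,\qquad (n_0-1)A_0\ge\lambda .
\end{equation}
Then $y_{1,n}=(1-\delta)^{n-n_0}$ for $n_0\le n\le K$. Put $A=\lambda(1-q_{n_0})=A_0+\mu\beta\delta$. By (B1) we may choose
\begin{equation}\label{eq:yB}
y_B=\frac{A\omega}{\lambda\delta(1-\delta)}.
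\end{equation}

\medskip\noindent\emph{Step 3: ``stay'' is obeyed at all times.}
Start from a moment at which the server is busy. As long as the orbit is nonempty, the successful searches divide time into \emph{stages}. Their lengths $D_1,D_2,\dots$ are independent copies of a variable $D$, and are independent of the past. By Lemma \ref{lem:basic}(b) and the comment after it, $E[D]=\tau$ and $E[D-s\mid D>s]\le\tau$. Equivalently,
\begin{equation}\label{eq:nbue}
E\min(D,s)\ge\tau P(D\le s)\qquad(s\ge0).
\end{equation}
A customer who enters position $k$ at a busy server waits $Z_k=D_1+\dots+D_k$. We put $Z_0=0$.

It suffices to show that, at every age, the mean remaining wait of a customer who was told to stay is at most $v$. We check this separately for two groups. For those who entered a position $k\le n_0$, which includes all vacation arrivals, it follows from the last inequality of \eqref{eq:large}.

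For the others, the entry position $J$ has probabilities proportional to $(1-\delta)^k$ on $n_0<k\le K$, and it is independent of the stages. Condition on the progress of the stages so far, and suppose that $j$ of them are complete. The fact that the customer is still waiting says only that $J>j$. Since $P(J=k\mid J\ge k)\ge\delta$ for $n_0<k\le K$,
\[
E[J-j\mid J>j]\le n_0+\sum_{i=0}^{K-n_0-1}(1-\delta)^i=n_0+\frac{1-\omega}{\delta}\le\frac1\delta .
\]
By Lemma \ref{lem:basic}(b), his mean remaining wait is at most $\tau/\delta=v$.

\medskip\noindent\emph{Step 4: ``leave'' is obeyed.}
A customer who disobeys learns nothing until his service starts. So it suffices to consider the plans ``wait at most $t$'', for $0\le t\le\infty$. The payoff of such a plan is nonincreasing in the offered wait, and we may replace that wait by a stochastically smaller one.

An arrival at $(1,n)$ is offered the wait $Z_{n+1}$. An arrival at $(0,N)$ must wait through at least one full stage, so we credit him with $Z_1$. The unnormalized rates $g_k$ at which ``leave'' is sent with wait $Z_k$ are then
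\[
g_1=\lambda y_{0,N},\qquad g_{n+1}=A(1-\delta)^{n-n_0}\quad(n_0\le n<K),\qquad g_{K+1}=\lambda\omega,
\]
and $g_k=0$ for all other $k$. In addition, ``leave'' is sent during blackouts at rate $\lambda y_B$. Put
\[
g_B=(1-\delta)\lambda y_B=\frac{A\omega}{\delta},\qquad t_0=\frac{v}{g_B}\sum_{k\ge1}g_k,\qquad L=\frac{v+t_0}{\delta}.
\]

Let $\Gamma(t)$ be the payoff of the plan, summed with these rates. We must show that $\Gamma(t)\le0$. By (B2), the payoff in a blackout is at most $-C(L-v)(1-e^{-t/L})$, which decreases in $t$. For $t\le t_0$,
\[
(L-v)(1-e^{-t/L})\ge(1-v/L)(1-t/L)\,t\ge(1-\delta)t .
\]
So blackouts contribute at most $-Cg_B\min(t,t_0)$. For $t>t_0$ this gives $\Gamma(t)\le r\sum_kg_k-Cg_Bt_0=0$.

Now let $t\le t_0$, and put $\bar g_k=g_B+\sum_{j\ge k}g_j$. Split both $\min(Z_k,t)$ and $t$ into the parts spent in each stage. Then apply \eqref{eq:nbue} conditionally on $Z_{k-1}$, and use $C\tau=r\delta$:
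\begin{align}
\Gamma(t)&\le\sum_{k\ge1}\Big(rg_kP(Z_k\le t)-C\bar g_k\,E\min\big(D_k,(t-Z_{k-1})^+\big)\Big)\notag\\
&\le r\sum_{k\ge1}P(Z_k\le t)\,d_k,\qquad\text{where } d_k=g_k-\delta\bar g_k .\label{eq:abel}
\end{align}
For $n_0\le n\le K$, summing the geometric series gives $\bar g_{n+1}=A(1-\delta)^{n-n_0}/\delta+\lambda\omega$. In particular, $\delta\bar g_k\ge A_0$ for $k\le n_0$. With \eqref{eq:n0} this yields
\[
d_k\le0\quad(k\ne K+1),\qquad d_k\le-A_0\quad(2\le k\le n_0),\qquad d_{K+1}\le\lambda\le(n_0-1)A_0 .
\]
Hence every partial sum $d_1+\dots+d_j$ is nonpositive. Since $P(Z_k\le t)$ is nonincreasing in $k$, summation by parts in \eqref{eq:abel} gives $\Gamma(t)\le0$. Steps 3 and 4 show that obedience is an equilibrium.

\medskip\noindent\emph{Step 5: the welfare.}
Apart from $B$, the states with $I<n_0$ have total weight $O(1)$. By Step 2, \eqref{eq:yB} and the identity $pA_0=\lambda-m$,
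\begin{gather*}
\sum_n(y_{1,n}+y_{2,n})=\frac{1-e^{-x}}{p\delta}+O(1),\qquad y_B=\frac{(1-1/\rho)e^{-x}}{p\delta}+O(1),\\
\sum_{i,n}n\,y_{i,n}=\frac{1-e^{-x}-xe^{-x}}{p\delta^2}+O(1/\delta).
\end{gather*}
The total weight is $(1-e^{-x}/\rho)/(p\delta)+O(1)$. Dividing by it and using \eqref{eq:ux}, we get
\[
u=u_0+O(\delta),\qquad \delta E[I]=u_0-\frac{x}{e^x-1/\rho}+O(\delta).
\]
Since $r\delta=C\tau$ does not depend on $R$, it follows that $S=mr\,(u-\beta\delta E[I])=mrH(u_0)+O(1)$. This proves Theorem \ref{thm:ren}(b). \qed

\subsection{Social optimization}

\begin{proof}[Proof of Theorem \ref{thm:ren}(c)]
Put $a=(\lambda-m)/\theta$, so that $\alpha(1-1/\rho)=\beta a$. In the parametrization \eqref{eq:ux},
\[
H=\frac{\alpha(e^x-1)+\beta x}{e^x-1/\rho}=\alpha+\beta\,\frac{x-a}{e^x-1/\rho}.
\]
The derivative in $x$ has the sign of $1+a-x-e^{-x}/\rho$. This expression is positive at $0$ and decreases strictly to $-\infty$. So $H$ has a unique maximum, at the root $x^*$ of \eqref{eq:kappa}, and its value is $\alpha+\beta e^{-x^*}=\kappa\in(\alpha,1)$. Parts (a) and (b) give $\Sren=\kappa mR+O(1)$, and Lemma \ref{lem:fb} gives the limit of the ratio.

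Taking $x=1$ shows that $\kappa\ge1/(e-1/\rho)>1/e$. Finally, fix $\mu$, put $\theta=\lambda^2$ and let $\lambda\to\infty$. Then $\alpha\to0$, $a\to0$ and $\rho\to\infty$, so $x^*\to1$ and $\kappa\to1/e$.
\end{proof}

\begin{remark}\label{rem:u}
Let $u^*<1$ correspond to $x^*$. By part (a), any family of equilibria with $S/(mR)\to\kappa$ has $u\to u^*$. So every asymptotically optimal policy keeps an overloaded server on vacation for the positive limiting fraction $1-u^*$ of the time.
\end{remark}

\section{The role of $N$ and of information about the server}\label{sec:5}

Both constructions need $N\ge2$, and both hide the vacations. We now show that each condition is essential. Vacations are called \emph{visible} if every customer always knows whether $M=0$. This includes the case left open in \cite{WLZ}, where an arrival sees the state of the server but not the orbit.

\begin{theorem}\label{thm:vis}
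Let $\rho>1$. The following hold in both the irrevocable and the reneging case.

{\rm(a)} Suppose that $N=1$ or that vacations are visible. Then every equilibrium of every information policy has $S\le\alpha mr+c$, where $c$ depends only on $\lambda,\mu,\theta,\xi,N$ and $C$.

{\rm(b)} For every $N$ and all large $R$, full disclosure has an equilibrium with $S=\alpha mR+O(1)$.
\end{theorem}

\begin{proof}
(a) The constants $c_1,c_2$ below depend only on the rates and $N$. Put $h_n=P(M=0,I\ge n)$. For $n\ge N$, this set of states is entered only by an arrival at $(0,n-1)$, and it is left at rate at least $\xi$. So $\xi h_n\le\lambda(h_{n-1}-h_n)$. Thus $h_n$ decays geometrically, and $E[I^2;M=0]$ is bounded uniformly over all steady states.

Use the function \eqref{eq:G} with $\varphi(n)=n$, and the table in Lemma \ref{lem:flow}. Now $G\ge0$. A quit from position $k$ lowers $G$ by at least $k-1$, and a restart raises it by at most $I^2$. An arrival who declines an idle server only removes an upward jump. Comparing downward and upward jumps and using \eqref{eq:id}, we get
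\begin{equation}\label{eq:lin}
\sum_{k\ge1}k\ell_k\le(\lambda-m)E[I]+2\lambda+\xi E[I^2;M=0]\le(\lambda-m)E[I]+c_1 .
\end{equation}

Suppose that vacations are visible. A customer can then deviate by staying for good whenever he would have quit with the server active. By Lemma \ref{lem:basic}(b), equilibrium requires $v\sum_{k\ge0}\ell_k\le\tau\sum_kk\ell_k$. Everyone who arrives while the server is active is served or quits before the next vacation. So $\sum_{k\ge0}\ell_k\ge\lambda u-\Lambda\ge(\lambda-m)u$.

Suppose instead that $N=1$, and consider the deviation of never quitting. A customer who quits during an inactive period arrived during that period, and his position has not increased since. So Lemma \ref{lem:basic}(b) gives
\[
v(\lambda-\Lambda)\le\tau\sum_kk\ell_k+\lambda/\xi+\tau\lambda E[I+1;M=0].
\]
Here too $\lambda-\Lambda\ge(\lambda-m)u$.

In both situations \eqref{eq:lin} yields $E[I]\ge uv/\tau-c_2$. Therefore
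\[
S\le mru-mr\beta u+Cc_2\le\alpha mr+Cc_2 .
\]

(b) In the irrevocable case we use the thresholds of \cite{WLZ}. Everyone takes an idle server. Otherwise an arrival joins if and only if his mean wait is at most $v$. At position $k$ this wait is $k\tau$ if the server is busy, and $k\tau-1/\mu+1/\xi+(N-k)^+/\lambda$ during a vacation. For large $R$ the first $N$ positions are always filled, so this is an equilibrium. Put $n_1=\lfloor v/\tau\rfloor$. Since $1/\mu<\tau$, no position beyond $n_1+1$ is used.

With reneging, the same decisions remain optimal at positions $k\le n_1$. Indeed, the mean remaining wait at such a position does not increase during a vacation, and it is at most $v$ once the server is active. At position $n_1+1$, the values $CV_1$ and $CV_2$ with a busy and an idle server satisfy
\[
V_1=(V_2-1/\mu)^+,\qquad V_2=\frac{\big(\lambda V_1+\theta(v-n_1\tau)-1\big)^+}{\lambda+\theta}.
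\]
As $v-n_1\tau<\tau$, the solution has $V_2<1/\mu$ and $V_1=0$. Let this customer quit when the server is busy and act optimally otherwise. Nobody gains by entering position $n_1+2$, because he would be at position $n_1+1$ when the server next becomes busy. So we again have an equilibrium.

In both cases Lemma \ref{lem:fb} applies with $K=n_1-\lceil1/(\xi\tau)\rceil$, so $1-u=O(1/R)$. No arrival has a negative expected payoff, and those who find the server idle get $r$. Hence $S\ge r\lambda P(M=2)=r\lambda(1-p)u=\alpha mru$. Part (a) gives the matching upper bound.
\end{proof}

\begin{remark}[The ordinary queue]\label{rem:ord}
All three theorems also hold for $\theta=\infty$, where the orbit is an ordinary queue. Then $\alpha=0$, $p=\beta=1$, $m=\mu$, $\tau=1/\mu$ and $F=\rho=\lambda/\mu$. In the proofs, delete the idle states. A completion at $(1,n)$ with $n\ge1$, or a restart at $(0,n)$, now leads to $(1,n-1)$. These events change $G$ by $-\varphi(n)$ and by $\Phi(n-1)\in[0,\Phi(n)]$, which is all that was used. The stages are exponential. The flows between adjacent orbit lengths again give $\pi_{1,n+1}\ge F\pi_{1,n}$ in Lemma \ref{lem:fb}, and $y_{1,n+1}=Fq_ny_{1,n}$ for $n\ge N$ in Step 2. Under full disclosure nobody reneges.

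One may also take $\xi=\infty$, which gives the model of \cite{GH}. The states $(0,n)$ with $n\ge N$ then disappear, so $g_1=0$. Restarts occur at rate at most $\lambda$ and raise $G$ by at most $\Phi(N)$.

Thus, for $\lambda>\mu$, the best equilibrium welfare is $O(1)$ if $N=1$. For every $N\ge2$ it is $\kappa\mu R+O(1)$ even with reneging, where $\kappa\in(1/e,1)$ solves $1+\ln\kappa=\kappa\mu/\lambda$.
\end{remark}

\section{Numerical results}\label{sec:6}

Table \ref{tab} evaluates \eqref{eq:kappa} and \eqref{eq:ux}. The first three rows use $\mu=3$ and $\theta=5$, as in several examples of \cite{WLZ}. The other rows are for the ordinary queue. None of the entries depends on $\xi$ or on the value of $N\ge2$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
system & $\rho$ & full disclosure, $\alpha$ & optimal policy, $\kappa$ & $x^*$ & $1-u^*$\\
\midrule
$\lambda=3$ & 1.375 & 0.375 & 0.641 & 0.854 & 0.168\\
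$\lambda=5$ & 2.167 & 0.500 & 0.620 & 1.428 & 0.145\\
$\lambda=10$ & 4 & 0.667 & 0.695 & 2.479 & 0.064\\
\midrule
$\theta=\infty$ & 1.1 & 0 & 0.687 & 0.376 & 0.166\\
$\theta=\infty$ & 2 & 0 & 0.464 & 0.768 & 0.302\\
$\theta=\infty$ & 5 & 0 & 0.398 & 0.920 & 0.346\\
$\theta=\infty$ & $\to\infty$ & 0 & $1/e$ & 1 & $1/e$\\
\bottomrule
\end{tabular}
\caption{Limiting fractions of the first best as $R\to\infty$, with reneging and $N\ge2$. The last column is the optimal fraction of time on vacation.}\label{tab}
\end{table}

Under full disclosure, essentially all welfare goes to the customers who find the server idle. These make up the share $\alpha$ of those served. The gain $\kappa-\alpha$ is therefore largest in the table when retrials are fast and the overload is moderate. The second and third rows have $x^*>1$. There the planner admits some customers whose mean wait exceeds $v$, and they stay only because they do not know their positions.

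\section{Conclusions and further research}\label{sec:7}

In overload and for large rewards, the value of information in this model depends on whether a lone customer can bring the server back, and on whether vacations can be hidden. If $N=1$ or vacations are visible, full disclosure is optimal up to a bounded term. If $N\ge2$ and vacations can be hidden, messages replace admission control when joining is irrevocable, and they recover the fraction $\kappa>1/e$ of the first best when it is not.

The positive results rely on commitment and on the choice of equilibrium, since universal balking is always another equilibrium when $N\ge2$. They also rely on all customers being strategic. A stream of customers who ignore the messages would cut blackouts short, and it would be useful to know the optimal welfare as a function of its rate. We have not determined the exact optimum with reneging for a fixed reward, or treated reneging when $\rho\le1$. Heterogeneous customers and general service times also remain to be studied.

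\end{document}
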